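# COMPUTING STATIONARY POINTS ON A RANDOM BOUNDED CELL: A THRESHOLD AT TWO INEQUALITIES PER VARIABLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Let $\mathcal X$ be a polytope in $R^n$ and let $\mathcal C(x)=Cx+c$ be an affine function. A point $x^*$ of $\mathcal X$ is *stationary* for $(\mathcal X,\mathcal C)$ when $(x-x^*)\cdot\mathcal C(x^*)\ge0$ for every $x$ in $\mathcal X$. Eaves [5] showed that Lemke's algorithm [9] finds such a point whatever $C$ may be. In the worst case the task is PPAD-hard [15].

We ask what it costs on average. An adversary chooses $\mathcal C$ and $m$ hyperplanes in general position, and $\mathcal X$ is drawn uniformly from the bounded cells that they cut out. The answer changes at $m=2n$. For $m\ge2n$, Eaves' method needs polynomially many pivots on average, for every matrix $C$. For $n<m\le2n-n^{3/4}$, the adversary can make almost every bounded cell hard: for Eaves' method unconditionally, and for every algorithm unless PPAD is solvable in randomized polynomial time.

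Let $A$ be $m\times n$ with $m>n$, and put $s(x)=b-Ax$. The arrangement of hyperplanes $s_i(x)=0$ is *simple* if any $n$ of them meet in exactly one point and no $n+1$ of them meet. For $\sigma\in\{\pm1\}^m$ let

$$\mathcal X_\sigma=\{x:\ \sigma_is_i(x)\ge0,\ i=1,\dots,m\}.$$

By a *bounded cell* we mean a nonempty bounded $\mathcal X_\sigma$. A simple arrangement has exactly $\binom{m-1}{n}$ of them [3].

Call $p$ *generic* if $p\cdot x$ is constant on no line formed by $n-1$ of the hyperplanes. A point $x$ is stationary for $(\mathcal X_\sigma,\mathcal C+\theta p)$, with $\theta\ge0$, exactly when some $\lambda$ satisfies

$$
\begin{gathered}
Cx+c+\theta p+A^T\lambda=0,\qquad s=b-Ax,\\
\sigma_is_i\ge0,\qquad\sigma_i\lambda_i\ge0,\qquad s_i\lambda_i=0,\qquad\theta\ge0.
\end{gathered}\tag{1}
$$

Fix a generic $p$ before the cell is drawn, and let $x^0$ minimize $p\cdot x$ on the bounded cell $\mathcal X_\sigma$. Then $p$ is a positive combination of the inward normals at the vertex $x^0$. Under this hypothesis the theorem of [5] says that Lemke's algorithm, started on the ray where $x=x^0$ and $\theta$ is large, traces a piecewise linear path of solutions of (1) that either reaches $\theta=0$ or has $x$ tending to infinity. On a bounded cell it must reach $\theta=0$.

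We call this procedure *Eaves' method*. Ties are resolved by replacing $c$ with $c+(\epsilon,\dots,\epsilon^n)$, where $\epsilon>0$ is infinitesimal. Finding $x^0$ is a linear program and is not included in the pivot counts.

**Theorem:**

**(a)** *Let $m\ge2n$. For every simple arrangement, every $(C,c)$ and every generic $p$, the number of pivots of Eaves' method, averaged over the bounded cells, is at most $1+6n^{3/2}$. If $m>2n$, it is also at most*

$$1+\frac{2mn}{m-2n}.$$

**(b)** *Let $m(n)$ be computable in polynomial time, with $n<m(n)\le2n-n^{3/4}$ for large $n$. Suppose there are a constant $k$ and a randomized polynomial time algorithm with the following property. For all large $n$, every rational simple arrangement of $m(n)$ hyperplanes in $R^n$, and every rational $(C,c)$, the algorithm finds a stationary point on a uniformly drawn bounded cell with probability at least $n^{-k}$. Then every problem in PPAD can be solved in randomized polynomial time.*

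**(c)** *There is a constant $c_0>0$ such that the following holds for all large $n$ and all $m$ with $n<m\le2n-n^{3/4}$. For some simple arrangement, some symmetric $C$, some $c$ and some generic $p$, Eaves' method makes at least*

$$2^{\,c_0(2n-m)^3/(n^2\log n)}$$

*pivots on all but a fraction $1/n$ of the bounded cells.* ⊠

Thus, if $m/n$ tends to a limit above 2, the average is $O(n)$ for all data. If it tends to a limit below 2, the typical count can be $2^{\Omega(n/\log n)}$, even for a quadratic program. Part (b) concerns exact stationary points, and its hard arrangements have exponentially large entries of polynomial bit length. The narrow range just below $2n$ is not completely settled here.

Choosing the directions of the inequalities at random is a classical model for the analysis of pivoting; see May and Smith [10]. For $C=0$, Adler [1] and Haimovich [6] proved that the parametric path has linear average length. The count behind (a) is theirs, carried over to faces of every dimension. Megiddo [11] and Todd [16] obtained averages for general linear complementarity problems. There, however, the algorithm may stop on a ray, so the bounds do not deliver a solution. Eaves' theorem excludes that outcome on bounded cells, but conditioning on boundedness can have an exponential price.

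Parts (b) and (c) are the main contribution. They show that this price is real at every ratio below 2. Hardness under randomization is known for matrix games with perturbed payoffs [2, 4], where the polytopes are fixed. We know of no earlier hardness result, or matching threshold, in the present model. The matrices of Section 4 realize the oriented matroids of Lawrence and Weinberg [8], and the walks used to read them are the "travels" of Ramírez Alfonsín [14].

## 2. The Case $m\ge2n$

This section proves (a). Consider a solution of (1) for any $\sigma$. Let $I=\{i:s_i=0\}$ and $J=\{i:\lambda_i\ne0\}$. Then $J\subset I$ and $|I|\le n$. Writing $E_I$ for the flat $\{x:s_I(x)=0\}$, we have

$$-c\ \in\ CE_I+\operatorname{span}\{A_i^T:i\in J\}+Rp.\tag{2}$$

The right side is an affine subspace of dimension at most $n+1-|I\setminus J|$. If $\theta=0$, the last summand may be dropped.

For small $\epsilon>0$, the perturbed $-c$ lies in none of these finitely many subspaces that is proper. Hence $|I\setminus J|\le1$, and $I=J$ when $\theta=0$. Every solution therefore has at least $m$ nonzero entries among $(s,\lambda,\theta)$, so the system is nondegenerate. The algorithm never repeats a basic solution, and every pivot except the last arrives at a solution with $I\setminus J=\{i\}$ for some $i$. Call such a solution a *breakpoint*. Setting $\epsilon=0$ in the final basic solution gives a stationary point of the original problem.

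Fix $I$ and $i\in I$. A breakpoint with these labels solves $n$ linear equations in $n$ unknowns: $n-|I|$ coordinates on $E_I$, then $|I|-1$ multipliers, and $\theta$. The equations do not involve $\sigma$. If they were singular, the subspace in (2) would be proper, and there would be no solution. So there is at most one such breakpoint. Its signs determine $\sigma_j$ for every $j\ne i$, so it serves at most two cells.

The number of breakpoints, summed over all cells, is consequently at most

$$2\sum_{k=1}^nk\binom mk=2m\sum_{k=0}^{n-1}\binom{m-1}k.$$

For every $m>n$, the average number of pivots on a bounded cell is then at most

$$1+2mQ,\qquad Q=\sum_{k=0}^{n-1}\binom{m-1}{k}\Big/\binom{m-1}{n}.\tag{3}$$

For $k\le n$ we have $\binom{m-1}{k-1}/\binom{m-1}{k}=k/(m-k)\le n/(m-n)$. If $m>2n$, summing the geometric series gives $Q\le n/(m-2n)$. This is the second bound in (a), and it gives $2mQ\le6n$ for $m\ge3n$.

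The same ratios show that $Q$ decreases with $m$. At $m=2n$,

$$Q=4^{n-1}\Big/\binom{2n-1}{n}\le\sqrt n.$$

Hence $2mQ\le6n^{3/2}$ for $2n\le m\le3n$. This proves (a). ⊠

For rational data, $p=(1,K,\dots,K^{n-1})$ is generic for a suitable $K$ of polynomial length. The whole computation therefore takes expected polynomial time. By Stirling's formula, (3) remains polynomial for $m\ge2n-O(\sqrt{n\log n})$.

## 3. Overview of the Reduction

We shall turn a stationary point problem on a cube into a single affine function that poses the same problem, approximately, on almost every bounded cell.

Near a face, a cell looks like an orthant. The signs of that orthant are random, so no individual inequality can be relied on. When $m<2n$, however, the arrangement can be chosen so that the signs are correlated in pairs. Averaging many pairs then produces a dependable nonlinear function. This section builds that function, and Section 4 builds the arrangement.

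From now on $n<m<2n$, and

$$r=m-n,\qquad\rho=r/m,\qquad\gamma=1-2\rho=(2n-m)/m>0.$$

Fix a constant $0<\delta\le1/200$ and put $\eta=\delta\gamma$. Let $d$ and $N$ be positive integers with

$$t=2dN\le\gamma m/2.$$

Divide the last $t$ coordinates of $x$ into consecutive pairs $(u_{aj},v_{aj})$, where $a=1,\dots,d$ and $j=1,\dots,N$. The pairs with a common $a$ form a *group*. Write $w=(u,v)$.

An orthant $O$ of $R^t$ gives each pair one of four sign patterns. Call $O$ *balanced* if, in every group,

- the fractions of $(+,+)$ and of $(-,-)$ are within $\eta$ of $(1-\rho)/2$, and
- the fractions of $(+,-)$ and of $(-,+)$ are within $\eta$ of $\rho/2$.

Call a polytope in $R^n$ *$L$-good* if its projection $\mathcal K$ on the last $t$ coordinates satisfies

$$O\cap[-L,L]^t\subset\mathcal K\subset O$$

for some balanced $O$.

Let $G$ be a $d\times d$ matrix such that all absolute row and column sums of $G-I$ are at most $1/2$. Let $g\in R^d$ satisfy $\|g\|_\infty\le\Gamma$, where $\Gamma\ge1$. Put

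$$L=\left\lceil\frac{4000\,\Gamma^2t}{\gamma\eta^2}\right\rceil .$$

With $\mathbf 1$ the vector of ones, define affine functions $z,y,f$ of $v$ by

$$z_a=\frac1N\sum_jv_{aj},\qquad y=(G+\gamma I)^{-1}\big(2z+(1-\rho)\mathbf 1-g\big),\qquad f=Gy+g.$$

Define $\mathcal C$ to be zero in the first $n-t$ components, and give it the components

$$L(u_{aj}-1)-v_{aj}\quad\text{at }u_{aj},\qquad\qquad v_{aj}-u_{aj}+1-f_a\quad\text{at }v_{aj}.\tag{4}$$

For fixed $L$, the matrix $C$ does not depend on $g$, and $c$ is an affine function of $g$. If $G$ is symmetric, so is $C$.

Let $[f]$ denote the point of $[0,1]^d$ nearest to $f$, and let $|\cdot|$ denote the Euclidean norm.

**Lemma 1:** *If $\mathcal X$ is $L$-good, then at every stationary point of $(\mathcal X,\mathcal C)$,*

$$f=G[f]+g+Ge,\qquad\text{where }|e_a|\le4\delta(1+|f_a|)\text{ for all }a.$$

**Proof:** The vector $w$ is stationary on $\mathcal K$ for the function (4). We first show that it is too small to feel the unknown part of the boundary of $\mathcal K$.

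As a function of $z$, the linear part of $f$ is $F=2I-2\gamma(G+\gamma I)^{-1}$. The operator norm of $G-I$ is at most $1/2$. So, for $z=(G+\gamma I)\zeta$, we have $z\cdot\zeta\ge|\zeta|^2/2$ and $|z|\le5|\zeta|/2$. Therefore

$$z\cdot Fz\le(2-4\gamma/25)\,|z|^2.$$

In each group, at most $(1/2+2\eta)N$ of the $v_{aj}$ are positive, and at most that many are negative. The Cauchy–Schwarz inequality gives $N|z|^2\le(1/2+2\eta)|v|^2$. Since $\eta\le\gamma/200$,

$$|v|^2-Nz\cdot Fz\ge\gamma|v|^2/20.$$

At $v=0$ we have $\|f\|_\infty\le7\Gamma$. Thus the constant terms of the $v$-components of (4) form a vector of length at most $M=8\Gamma\sqrt t$. Testing stationarity against $0\in\mathcal K$, and using $\mathbf 1\cdot u\le|u|^2/2+t/4$, we get

$$0\ \ge\ \frac L2|u|^2-\frac{Lt}4-2|u||v|+\frac\gamma{20}|v|^2-M|v|.$$

Now

$$2|u||v|\le\frac{60}\gamma|u|^2+\frac\gamma{60}|v|^2,\qquad M|v|\le\frac{15}\gamma M^2+\frac\gamma{60}|v|^2.$$

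By the choice of $L$, we have $L/2-60/\gamma\ge\gamma/60$ and $15M^2/\gamma\le Lt/4$. Hence

$$|w|^2\le30Lt/\gamma<(\eta L)^2.$$

So $w$ is interior to $[-L,L]^t$, and it is stationary on the whole orthant $O$.

It follows that $u_{aj}$ is the projection of $1+v_{aj}/L$ on its half-line. It is within $\eta$ of 1 if its sign is $+$, and it is 0 otherwise. Likewise, $v_{aj}$ is the projection of $f_a+u_{aj}-1$ on its half-line. For the patterns $(+,+)$, $(-,-)$, $(+,-)$, $(-,+)$, in that order, $v_{aj}$ is therefore within $\eta$ of

$$\max(f_a,0),\qquad\min(f_a-1,0),\qquad\min(f_a,0),\qquad\max(f_a-1,0).$$

The first two numbers add to $f_a-1+[f]_a$, and the last two add to $f_a-[f]_a$. Their four absolute values add to at most $1+2|f_a|$. Since $O$ is balanced,

$$\Big|\,2z_a-\big(f_a-(1-\rho)+\gamma[f]_a\big)\Big|\le4\eta(1+|f_a|).$$

By the definitions, $\gamma y=2z-f+(1-\rho)\mathbf 1$. So $e=y-[f]$ satisfies the stated bound, and $f=Gy+g$ is the stated equation. ⊠

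Note that the nonlinear term $[f]$ enters with coefficient $\gamma$, which vanishes exactly at $m=2n$.

## 4. The Case $m<2n$

Here we construct an arrangement in which almost every bounded cell is $L$-good, and then prove (b).

Given signs $\kappa_{ki}=\pm1$ for $1\le k\le r$ and $1\le i\le m$, define columns $W_0,\dots,W_m$ in $R^r$ by

$$W_{ki}=\kappa_{k1}\kappa_{k2}\cdots\kappa_{ki}\,\tau^{ki},\qquad\tau=r!\,.$$

In particular $W_0=\mathbf 1$. Every minor of order $r$ has absolute value at most $\Delta=r!\,\tau^{r^2m}$. Put $\Lambda=t\Delta L$ and consider the affine space

$$\Big\{s\in R^m:\ \Lambda W_0+\sum_{i=1}^ms_iW_i=0\Big\}.$$

We use $x=(s_{r+1},\dots,s_m)$ as coordinates on it, and take the hyperplanes $s_i=0$. All data have length polynomial in $m$ and $\log L$.

Given $\sigma$, put $\sigma_0=1$. For $j=0,1$ define a walk $h_j$ on $j,\dots,m$, starting from $h_j(j)=0$. If $h_j(i-1)=k-1<r$ and

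$$\kappa_{ki}\,\sigma_{i-1}\sigma_i=-1,$$

then the walk *steps at $i$*, meaning that $h_j(i)=k$. Otherwise $h_j(i)=h_j(i-1)$.

**Lemma 2:** *The arrangement is simple. The set $\mathcal X_\sigma$ is a bounded cell if and only if $h_1(m)<r=h_0(m)$. If $h_0(m-t)=r$, the projection of $\mathcal X_\sigma$ on the last $t$ coordinates contains $O\cap[-L,L]^t$, where $O$ is the orthant given by the last $t$ signs of $\sigma$.*

**Proof:** In the minor on columns $i_1<\dots<i_r$, the diagonal term carries a higher power of $\tau$ than each of the other $r!-1$ terms. So the minor is nonzero and has the sign of its diagonal term. Any $r$ columns are thus independent, which justifies the coordinates and gives simplicity.

Let $\beta_{ki}$ be the sign of $\sigma_iW_{ki}$. A nonzero nonnegative dependence of minimal support among the vectors $\sigma_iW_i$ uses exactly $r+1$ columns $i_0<\dots<i_r$. By Cramer's rule, in the dependence on any such $r+1$ columns, the product of the coefficients of $i_{k-1}$ and $i_k$ has sign $-\beta_{k,i_{k-1}}\beta_{k,i_k}$. These columns therefore have a positive dependence exactly when

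$$\beta_{k,i_{k-1}}\ne\beta_{k,i_k}\qquad\text{for }k=1,\dots,r.\tag{5}$$

Since $\beta_{k,i-1}\beta_{ki}=\kappa_{ki}\sigma_{i-1}\sigma_i$, the walk $h_j$ runs along row 1 of $\beta$ from column $j$ to the first change of sign. It then runs along row 2 to the next change, and so on.

If $h_j(l)=r$, then $j$ and the columns at which the walk steps satisfy (5). Conversely, suppose that (5) holds for some columns between $j$ and $l$. Row $k$ changes sign between $i_{k-1}$ and $i_k$, so by induction the $k$th step occurs no later than $i_k$. Thus $h_j(l)=r$.

For $j=1$, this says that the recession cone is trivial exactly when $h_1(m)<r$. For $j=0$, it says that $\mathcal X_\sigma$ is nonempty exactly when $h_0(m)=r$, because the dependence produced by the walk uses $W_0$.

Finally, suppose that $h_0(m-t)=r$. Then $\mathcal X_\sigma$ has a vertex supported on a set $B\subset\{1,\dots,m-t\}$ of size $r$. By Cramer's rule, its nonzero coordinates are at least $\Lambda/|\det W_B|$ in absolute value. Move the last $t$ coordinates to any point of $O\cap[-L,L]^t$, and compensate with the coordinates in $B$. Each of these changes by at most $t\Delta L/|\det W_B|$, so the new point lies in $\mathcal X_\sigma$. ⊠

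We now choose the signs. If $i$ is the second index of one of the $dN$ pairs, set $\kappa_{ki}=1$ for all $k$. Let all other $\kappa_{ki}$ be independent fair signs.

**Lemma 3:** *With $\kappa$ so chosen, a uniformly drawn bounded cell fails to be $L$-good with probability at most*

$$12m^2\exp(-\eta^2N/8).$$

*Such a cell can be sampled in expected polynomial time.*

**Proof:** We may assume $\eta m\ge8$, since otherwise the bound exceeds 1.

Fix $\kappa$. The vectors $\sigma$ with $h_1(m)<r$ correspond bijectively to pairs $(\sigma_1,S)$, where $S\subset\{2,\dots,m\}$ is the set of steps of $h_1$ and $|S|\le r-1$. Indeed, $S$ determines $h_1$, and $\sigma$ is recovered from

$$\sigma_{i-1}\sigma_i=\begin{cases}-\kappa_{ki}&i\in S,\\ \phantom{-}\kappa_{ki}&i\notin S,\end{cases}\qquad k=h_1(i-1)+1.\tag{6}$$

Since $r<m/2$, there are at most $2r\binom{m-1}{r-1}$ such pairs. Exactly $\binom{m-1}{n}=\binom{m-1}{r-1}$ of them give bounded cells.

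Draw $(\sigma_1,S)$ uniformly and independently of $\kappa$. For every $\kappa$, the result is a bounded cell with the same probability, which is at least $1/m$. Rejecting the other outcomes gives the required sampler. It remains to bound the probability of drawing a bounded cell that is not $L$-good, and to multiply by $m$. We use Hoeffding's inequality, both with and without replacement [7].

First consider the event that the cell is bounded but $h_0(m-t)<r$. Walks that meet stay together, so on a bounded cell $h_0$ and $h_1$ never meet. Fix $(\sigma_1,S)$ and reveal the columns of $\kappa$ in order. Let $2\le i\le m-t$, and suppose that $h_0(i-1)$ is below $r$ and differs from $h_1(i-1)$. By (6), the step of $h_0$ at $i$ is decided by the product of two different entries of column $i$. It is therefore a fair coin, given the past.

On the event in question, $m-t-1$ fair coins produce at most $r-1$ steps. This falls short of the mean by at least $\gamma m/4$. The event thus has probability at most $\exp(-\gamma^2m/8)$.

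Next consider balance. For $k\le r-1$,

$$\binom{m-1}{k-1}\Big/\binom{m-1}{k}\le\frac\rho{1-\rho}\le1-\gamma.$$

Consequently $|S|<r-1-\eta m/8$ has probability at most $\exp(-\gamma\eta m/8)$. Outside that event, $|S|/(m-1)$ is within $\eta/4$ of $\rho$.

By (6), a pair has opposite signs exactly when its second index lies in $S$. Given its size, $S$ is uniform. So the fraction $\pi$ of such pairs in a given group is within $\eta/2$ of $\rho$, except with probability $2\exp(-\eta^2N/8)$.

Given $S$, formula (6) also shows that the first signs of the pairs are independent and fair. Each of the four pattern frequencies in the group is then within $\eta/2$ of its conditional mean, $\pi/2$ or $(1-\pi)/2$, except with probability $2\exp(-\eta^2N/2)$.

If none of these exceptions occurs, a bounded cell is $L$-good by Lemma 2. Their total probability is at most $(2+10d)\exp(-\eta^2N/8)$, and $2+10d\le12m$. ⊠

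We can now prove (b). Rubinstein [15, Theorem 1] showed that, for some constant accuracy, finding an approximate Nash equilibrium is PPAD-complete in polymatrix games of degree 3 with two actions per player and payoffs in $[0,1]$.

Let $\xi_a$ be the probability that player $a$ uses the second action. One twelfth of the advantage of the first action over the second has the form $(D\xi+q)_a$. Here all absolute row and column sums of $D$, and $\|q\|_\infty$, are at most $1/2$. Hence, for some constant $\epsilon_0>0$, it is PPAD-hard to find $\xi\in[0,1]^d$ such that

$$\xi_a>0\ \Rightarrow\ (D\xi+q)_a\le\epsilon_0,\qquad\qquad\xi_a<1\ \Rightarrow\ (D\xi+q)_a\ge-\epsilon_0.\tag{7}$$

Given such an instance, we may assume that $d$ is large. Take

$$n=d^{10},\qquad m=m(n),\qquad N=d^6,\qquad G=I-D,\qquad g=-q,\qquad\Gamma=1,$$

and a rational constant $\delta\le\min(1/200,\epsilon_0/24)$. Since $\gamma m\ge d^{15/2}$, the requirement $2dN\le\gamma m/2$ holds. Also $\eta^2N\ge\delta^2d/4$.

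Construct $\mathcal C$ and the arrangement, sample a bounded cell, and run the supposed algorithm. By Lemma 3, with probability at least

$$n^{-k}-12m^2\exp(-\delta^2d/32)\ \ge\ n^{-k}/2,$$

it returns a stationary point on an $L$-good cell.

In that case put $\xi=[f]$. Lemma 1 gives $\|f\|_\infty\le2+6\delta(1+\|f\|_\infty)$, so $\|f\|_\infty\le3$. It then gives

$$\|f-\xi+D\xi+q\|_\infty\le24\delta\le\epsilon_0.$$

If $\xi_a>0$ then $f_a\ge\xi_a$, and if $\xi_a<1$ then $f_a\le\xi_a$. So (7) holds. Since (7) can be checked, polynomially many independent trials solve the instance with high probability. This proves (b). ⊠

## 5. An Example

We prove (c) by applying the construction to a path with nested reversals, in the spirit of Murty [12]. Take $\delta=1/300$ and

$$N=\lceil8\eta^{-2}\ln(12m^2n)\rceil,\qquad d=\lfloor\gamma m/(4N)\rfloor.$$

In the range of (c), $d$ is at least a constant times $(2n-m)^3/(n^2\log n)$. Let $\Gamma=6^d$. By Lemma 3, we can fix $\kappa$ so that all but a fraction $1/n$ of the bounded cells are $L$-good.

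Let $G=\tfrac32I$, so that $C$ is symmetric. Let $g$ depend on $\theta$ through

$$g_a=-\tfrac14-\phi_a,\qquad\phi_a=6^{a-1}(\theta-1).$$

Then $\|g\|_\infty\le\Gamma$ for $0\le\theta\le2$, and (4) takes the form $\mathcal C+\theta p$ for a fixed vector $p$. Each $f_a$ is now an affine function of $(x,\theta)$. By Lemma 1, every stationary point on an $L$-good cell with $0\le\theta\le2$ satisfies

$$\Big|\phi_a-\Big(\tfrac32[f]_a-f_a-\tfrac14\Big)\Big|<0.03\,(1+|f_a|),\qquad a=1,\dots,d.\tag{8}$$

The inequalities are strict, the cells are compact, and limits of stationary points are stationary. So (8) persists, with the same functions $f_a$, under all sufficiently small changes of $c$ and $p$. We may thus assume that $p$ is generic and that the tie-breaking perturbation has been made.

From (8) we read off four implications:

| If | then |
|---|---|
| $\phi_a\ge1$ | $f_a<0$ |
| $\phi_a\le-1$ | $f_a>1$ |
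| $f_a=0$ | $\phi_{a+1}=6\phi_a<-1$ |
| $f_a=1$ | $\phi_{a+1}=6\phi_a>1$ |

Consider the path of Eaves' method, including its initial ray, from the last time that $\theta=2$ until $\theta=0$. Call a subpath a *sweep of order $a$* if $\phi_a\ge1$ at one end and $\phi_a\le-1$ at the other. The whole path under consideration is a sweep of order 1.

Take a sweep of order $a\le d$ that begins with $\phi_a\ge1$. Along it $f_a$ moves continuously from below 0 to above 1, so it passes 0 and later 1. Hence $\phi_{a+1}$ is successively at least 1, at most $-1$, at least 1, and at most $-1$. The sweep splits into three sweeps of order $a+1$. The same holds for a sweep in the opposite direction.

The path therefore splits into $3^d$ sweeps of order $d+1$, and $\theta-1$ changes sign at least $3^d$ times. Each linear piece accounts for at most one change of sign, and each piece ends in a pivot. This proves (c). ⊠

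## 6. Appendix

This section shows that general position cannot be dropped from (a), however large $m$ is. Let $m\ge2n\ge4$. Take the hyperplanes $x_i=0$ and $x_i=1$ for $i<n$, together with

$$x_n=1,\ 2,\ \dots,\ m-2n+2.$$

Every bounded cell is the product of $[0,1]^{n-1}$ with an interval. Let $\mathcal C$ have first $n-1$ components $D(x_1,\dots,x_{n-1})+q$, with $(D,q)$ as in (7), and last component zero. A stationary point on any one bounded cell then solves (7), so averaging over the cells gains nothing. The step of Section 2 that fails is the count $\binom{m-1}{n}$: this arrangement has only $m-2n+1$ bounded cells.

Two questions remain. One is the behavior when $2n-m$ lies between the orders $\sqrt{n\log n}$ and $n^{3/4}$. The other concerns Mylander's setting [13] of symmetric $C$. Part (c) shows that the threshold governs Eaves' method there too, but part (b) uses an asymmetric matrix and does not exclude a different algorithm for quadratic programs.
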